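\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kone}{\mathcal{K}_1(\mathbb{D})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Convergence Rates for Matching Pursuit\\ with Compact Dictionaries and in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klusowski and Siegel showed that the worst-case convergence exponent of matching pursuit on the variation space of a dictionary is $\alpha_*=0.182\ldots$. Their dictionary is not compact, and $n$ iterations use on the order of $n$ dimensions. We prove that their lower bound $n^{-\alpha}$, for every $\alpha>\alpha_*$, holds for a compact dictionary with exponentially decaying Kolmogorov widths. This is sharp in two ways: no compact dictionary allows $\alpha=\alpha_*$, and the rate of exponential decay, which is of order $\alpha-\alpha_*$, cannot be improved. We also determine how the worst-case error after $n$ iterations depends on the dimension $m$. Up to constant factors, it is $n^{-1/2}e^{\Theta(m)}$ for $m\le\log n$ and $n^{-\alpha_*}e^{-\Theta((\log n)^2/m)}$ for $m\ge\log n$. In particular, an error of exact order $n^{-\alpha_*}$ occurs, and the smallest dimension in which it occurs is of order $(\log n)^2$.
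\end{abstract}

\section{Introduction}

Matching pursuit \cite{MZ} builds a sparse approximation of a signal by repeatedly fitting one dictionary element to the current residual. It is a standard tool in signal processing and is the iteration behind $L^2$-boosting \cite{BY}. It can converge slowly, and in this paper we ask how large a dictionary must be for this to happen.

Let $H$ be a real Hilbert space. A dictionary is a set $\D\subset H$ of unit vectors with $\D=-\D$. For a target $f\in H$, matching pursuit, or the pure greedy algorithm, is the iteration
\begin{equation}\label{pga}
r_0=f,\qquad d_n\in\argmax_{d\in\D}\ip{r_{n-1}}{d},\qquad r_n=r_{n-1}-\ip{r_{n-1}}{d_n}d_n,
\end{equation}
with approximants $f_n=f-r_n$. We write $B_1(\D)$ for the closed convex hull of $\D$ and measure the target in the variation norm
\[
\|f\|_{\Kone}=\inf\{t>0:\ f\in tB_1(\D)\}.
\]

DeVore and Temlyakov \cite{DT} proved the rate $n^{-1/6}$ on $\Kone$, and Konyagin and Temlyakov \cite{KT} raised the exponent to $11/62$. Sil'nichenko \cite{Sil} then obtained
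\begin{equation}\label{sil}
\|f-f_n\|\le C\|f\|_{\Kone}n^{-\alpha_*},\qquad \alpha_*=\frac{\gamma}{2(2+\gamma)}=0.182\ldots,
\end{equation}
where $\gamma>1$ solves
\begin{equation}\label{gamma}
(1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma .
\end{equation}
In the other direction, Livshitz and Temlyakov \cite{LT} gave an example with error at least $cn^{-0.27}$, and Livshits \cite{Liv} one with error at least $cn^{-0.1898}$. Finally, Klusowski and Siegel \cite[Theorem 1]{KS} showed that for every $\alpha>\alpha_*$ there are a dictionary and a target with
\begin{equation}\label{ks}
\|f-f_n\|\ge c_\alpha\|f\|_{\Kone}n^{-\alpha}.
\end{equation}

The dictionary in \cite{KS} satisfies $\|d_n-e_n\|\to0$ for an orthonormal sequence $(e_n)$, so every iteration uses a new dimension. Many dictionaries in applications are instead compact or finite dimensional. Their size can be measured by the Kolmogorov widths
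\[
w_m(\D)=\inf_{\dim W\le m}\ \sup_{d\in\D}\operatorname{dist}(d,W).
\]
For the orthogonal greedy algorithm a small dictionary is a great advantage. Siegel and Xu \cite{SX} proved that if the entropy numbers of $B_1(\D)$ are $O(n^{-s})$ with $s>1/2$, then that algorithm has error $O(n^{-s})$ on $\Kone$; see also \cite{LS}. When the widths decay exponentially, it therefore converges faster than any power of $n$. Our first result shows that matching pursuit can be as slow as in \eqref{ks} even for such dictionaries.

\begin{theorem}\label{thm1}
There is an absolute constant $c>0$ with the following property. For every $\alpha\in(\alpha_*,1/2]$ there are a compact dictionary $\D\subset\ell^2$ with
\[
w_m(\D)\le C_\alpha e^{-c(\alpha-\alpha_*)m}\qquad(m\ge1),
\]
and a non-zero linear combination $f$ of two elements of $\D$, such that
\[
\|f-f_n\|\ge c\|f\|_{\Kone}n^{-\alpha}\qquad(n\ge1).
\]
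The maximizer in \eqref{pga} is unique at every step. One can take $\D=\pm\Gamma([0,1])$ for a $C^\infty$ map $\Gamma:[0,1]\to\ell^2$.
\end{theorem}

Neither the range of $\alpha$ nor the order of the exponential rate can be improved.

\begin{theorem}\label{thm2}
For every compact dictionary $\D$ there are $\alpha>\alpha_*$ and $C_\D<\infty$ such that
\[
\|f-f_n\|\le C_\D\|f\|_{\Kone}n^{-\alpha}\qquad(f\in\Kone,\ n\ge1).
\]
If $w_m(\D)=O(e^{-\kappa m})$ with $0<\kappa\le1$, one can take $\alpha=\alpha_*+c\kappa$, where $c>0$ is absolute.
\end{theorem}

For a fixed dictionary spanning $\R^m$, matching pursuit converges geometrically, with a ratio that depends on the dictionary \cite{MZ}. The uniform question concerns
\[
E(n,m)=\sup\{\|f-f_n\|:\ \D\subset\R^m,\ f\in B_1(\D)\},
\]
where the supremum also runs over all realizations of \eqref{pga}.

\begin{theorem}\label{thm3}
There are absolute constants $c,C>0$ such that for all $n,m\ge2$,
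\begin{align}
c\,e^{cm}n^{-1/2}&\le E(n,m)\le 7^m n^{-1/2}&&\text{if }m\le\log n,\label{small}\\
c\,n^{-\alpha_*}e^{-C(\log n)^2/m}&\le E(n,m)\le C\,n^{-\alpha_*}e^{-c(\log n)^2/m}&&\text{if }m\ge\log n.\label{large}
\end{align}
\end{theorem}

Thus, in dimension $m=m(n)\ge2$, the worst-case error is $n^{-1/2+o(1)}$ if and only if $m/\log n\to0$, and it is $n^{-\alpha_*+o(1)}$ if and only if $m/\log n\to\infty$. The bound \eqref{sil} is attained up to a constant factor if and only if $m$ is at least of order $(\log n)^2$. In particular, the worst-case error over all dictionaries, whose order of decay is asked for in \cite{Tem}, has exact order $n^{-\alpha_*}$. We do not determine the best constants in the exponentials, and we do not consider shrinkage.

The proofs use neither \eqref{sil} nor \eqref{ks}, and they need no computer verification. We do borrow several ideas. Prescribing the residuals first, and making the target a combination of two dictionary elements, comes from the constructions in \cite{LT,Liv,KS}. The correlations of our residuals are chosen to make Sil'nichenko's analysis tight, which is also the guiding principle in \cite{KS}. Our upper bounds follow the approach of \cite{DT,KT,Sil}, which compares the error with the sum of the coefficients, but they keep track of a remainder term. The main new device is a way of making the algorithm spend a very large number of iterations on each of a few directions.

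Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. The constants implicit in $O(\cdot)$ and $\asymp$ in the proofs are also absolute.

\section{Construction of the Worst-Case Dictionary}

This section reduces Theorem \ref{thm1} and the lower bounds in Theorem \ref{thm3} to two propositions.

\subsection{Basic Construction}

The residual will follow a polygonal path $y_0,y_1,\ldots$ in a Hilbert space $H_0$. To move along the $k$-th edge, the algorithm alternates between two almost antipodal elements close to $v_k\pm u_k$. Here $v_k$ is a short vector parallel to the edge, and $u_k$ is a unit vector in an auxiliary finite-dimensional Euclidean space $U$.

The data are vectors $y_k\in H_0$, unit vectors $u_k\in U$, positive numbers $\ell_k,Q_k,\epsilon_k$ for $k\ge0$, and a number $B$. Put
\[
v_k=(y_k-y_{k+1})/\ell_k .
\]
The coefficients produced on the $k$-th edge will be about $2Q_k$, and their sum will be about $\ell_k$. We call the data \emph{$M$-admissible} if the following hold for all $k,l\ge0$ and all $y$ in the segment $[y_k,y_{k+1}]$.
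\begin{itemize}
\item[(A1)] $\epsilon_k/2\le\epsilon_{k+1}\le\epsilon_k\le1/M$, \ $|Q_{k+1}-Q_k|\le\epsilon_kQ_k$, \ and $Q_k\le\epsilon_k\ell_k$.
\item[(A2)] $|\ip{y}{v_k}-Q_k|\le\epsilon_kQ_k$.
\item[(A3)] $|\ip{y}{v_l}|\le(2-M\max(\epsilon_k,\epsilon_l))Q_k$.
\item[(A4)] $\ip{u_k}{u_{k+1}}=0$, and $|\ip{u_k}{u_l}|\le\epsilon_k$ whenever $u_l\ne u_k$. If $l\notin\{k,k+1\}$ and $u_l\in\{u_k,u_{k+1}\}$, then $|\ip{y}{v_l}|\le Q_k/2$.
\item[(A5)] $Q_0\le B$ and $|\ip{y}{y_0}|\le BQ_k$.
\end{itemize}
We work in $H=H_0\oplus U\oplus\R^2$. Let $z,z'$ be an orthonormal basis of the last summand, and put $h_k=(u_k+\sqrt3z)/2$.

\begin{proposition}\label{prop1}
There is an absolute constant $M\ge4$ such that for all $M$-admissible data there are unit vectors $f^\pm\in\R y_0\oplus U\oplus\R^2$ and $g_k^\pm\in\R v_k\oplus U\oplus\R^2$, with
\begin{equation}\label{close}
\|g_k^\pm\mp u_k\|\le C(\|v_k\|+Q_k/\ell_k),
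\end{equation}
for which the following holds. For the dictionary and target
\[
\D=\pm\big(\{f^+,f^-\}\cup\{g_k^+,g_k^-,h_k,u_k:\ k\ge0\}\big),\qquad f=2B(f^++f^-)\ne0,
\]
the maximizer in \eqref{pga} is always unique. The steps fall into consecutive finite stages $k=0,1,\ldots$. Stage $k$ has at least $c\ell_k/Q_k$ steps, and at the start of each of them the $H_0$-component of the residual lies in $[y_k,y_{k+1}]$.
\end{proposition}

We prove this in Section \ref{sec3}. The next proposition, proved in Section \ref{sec4}, supplies an admissible path which approaches the origin slowly and uses few dimensions.

\begin{proposition}\label{prop2}
Let $M$ be as in Proposition \ref{prop1}. There is an absolute constant $K\ge1$ such that, with $\delta_0=1/(100K)$, the following holds for all $0<\delta\le\delta_0$ and $t\ge\delta_0^{-3}$. There are $M$-admissible data, with $H_0$ separable, such that $B\le C\sqrt t$, $\dim U\le C\delta^{-2}$, and the $u_k$ take finitely many values.

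Moreover, there are vectors $x_j\in H_0$, numbers $\tau_j$ with $\tau_0=0$ and $\tau_{j+1}\ge\tau_j+\delta$, and a partition of the indices $k$ into consecutive blocks $I_0,I_1,\ldots$ of size at most $2/\delta$, such that
\begin{equation}\label{time}
\sum_{k\in I_j}\ell_k/Q_k\ge ct(e^{\tau_{j+1}}-e^{\tau_j}),
\end{equation}
and such that for $k\in I_j$ and $y\in[y_k,y_{k+1}]$,
\begin{equation}\label{size}
y\in\operatorname{span}(x_j,x_{j+1},x_{j+2}),\qquad \|y\|\ge ce^{-(\alpha_*+2K\delta)\tau_j},\qquad \|v_k\|+\frac{Q_k}{\ell_k}\le C\delta^{-2}e^{-\tau_j/2}.
\end{equation}
\end{proposition}

\subsection{The Lower Bounds}

Apply Proposition \ref{prop1} to the data of Proposition \ref{prop2}. Then $\|f\|_{\Kone}\le4B\le C\sqrt t$. If step $n+1$ belongs to a stage $k\in I_j$, then \eqref{time} gives $e^{\tau_j}\le C(1+n/t)$. Hence, by \eqref{size},
\begin{equation}\label{master}
\frac{\|r_n\|}{4B}\ge ct^{-1/2}(1+n/t)^{-\alpha_*-2K\delta}.
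\end{equation}
Since $j\le\tau_j/\delta$, there is also an absolute constant $C_0\ge1$ with
\begin{equation}\label{dim}
\dim\operatorname{span}(f^+,f^-,d_1,\ldots,d_n)\le C_0\big(\delta^{-2}+\delta^{-1}\log(1+n/t)\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $t=\delta_0^{-3}$ and $\delta=\min(\delta_0,(\alpha-\alpha_*)/(2K))$, so that $\delta\ge c(\alpha-\alpha_*)$. The error bound follows from \eqref{master}.

By \eqref{close} and \eqref{size}, $\D$ consists of a finite set and finitely many sequences which converge geometrically to points $\pm u_k\in\D$. In particular, $\D$ is compact. The space $\operatorname{span}(x_0,\ldots,x_{j+1})\oplus U\oplus\R^2$ contains all of $\D$ except possibly the elements $\pm g_k^\pm$ from the blocks $I_j,I_{j+1},\ldots$. These are within $C\delta^{-2}e^{-j\delta/2}$ of it. Thus $w_m(\D)\le C_\delta e^{-\delta m/2}$.

To obtain a smooth curve, enlarge $H$ by a new orthogonal unit vector $z''$. Distinct elements $d,d'\in\D$ are joined by the arc of unit vectors
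\[
\cos^2\theta\,d+\sin^2\theta\,d'+\sin\theta\cos\theta\,\|d-d'\|\,z'',\qquad0\le\theta\le\pi/2 .
\]
Reparametrize these arcs by a fixed smooth monotone function all of whose derivatives vanish at both endpoints. In each of the convergent sequences, traverse the arc from the $i$-th term to the next in time $i^{-2}$. Every derivative then tends to zero at the limit point, so the resulting curve is $C^\infty$ on a closed interval. Connect these curves and the remaining points of $\D$ by finitely many further arcs to obtain $\Gamma$.

The residuals are orthogonal to $z''$, so passing to $\pm\Gamma([0,1])$ creates no new maximizer. It does not increase the variation norm of $f$, and $w_{m+1}(\pm\Gamma([0,1]))\le w_m(\D)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm3}]
In $\R^2$ take $\D=\{(\pm\sin\theta,\pm\cos\theta)\}$ and $f=(\sin\theta,0)$, where $\sin^2\theta=1/(4n)$. Then $\|r_n\|=\sin\theta\cos\theta\,(\cos2\theta)^{n-1}$, so
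\begin{equation}\label{plane}
E(n,m)\ge cn^{-1/2}\qquad(m\ge2).
\end{equation}
Next, restricting the dictionary of Proposition \ref{prop1} to $\pm\{f^+,f^-,d_1,\ldots,d_n\}$ does not change the first $n$ steps. Hence the right side of \eqref{master} is a lower bound for $E(n,m)$ whenever the right side of \eqref{dim} is at most $m$.

If $m\le\log n$, take $\delta=\delta_0$ and $t=\delta_0^{-3}ne^{-c_0m}$, where $c_0=\delta_0/(2C_0)$. The right side of \eqref{dim} is at most $C+m/2$. Since $\alpha_*+2K\delta_0<1/4$, we obtain $E(n,m)\ge cn^{-1/2}e^{c_0m/4}$ once $m$ exceeds an absolute constant. Smaller $m$ are covered by \eqref{plane}.

If $m\ge\log n$, take $t=\delta_0^{-3}$ and
\[
\delta=\max\Big(C_0\Big(1+\frac2{\delta_0}\Big)\frac{\log n}{m},\ \frac{\delta_0}{2\log n}\Big).
\]
When $\delta\le\delta_0$, the right side of \eqref{dim} is at most $m$, and \eqref{master} gives $E(n,m)\ge cn^{-\alpha_*-2K\delta}$. This is the lower bound in \eqref{large}. When $\delta>\delta_0$, we have $m=O(\log n)$, and that bound follows from \eqref{plane} with a large enough $C$.
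\end{proof}

\section{Proof of Proposition \ref{prop1}}\label{sec3}

All implicit constants in this section are independent of $M$, which is taken sufficiently large. Put
\[
\sigma_k=(1-\sqrt M\epsilon_k)Q_k\in[Q_k/2,Q_k],\qquad p_k=y_k+\sigma_ku_k .
\]
Stage $k$ will take the residual from $p_k$ to $p_{k+1}$. Set $f=p_0$. By (A5), $\|f\|^2\le2B^2$, so we may define the unit vectors
\[
f^\pm=\frac f{4B}\pm\Big(1-\frac{\|f\|^2}{16B^2}\Big)^{1/2}z' .
\]
We first describe the intended steps and then show that they are the greedy ones. Fix $k$ and write $Q,\ell,\epsilon$ for $Q_k,\ell_k,\epsilon_k$.

\subsection{The Steps of One Stage}

For a parameter $\zeta\in[Q/2,2Q]$, let
\[
y'=p_{k+1}+\sqrt3\zeta z,\qquad w=y_k-y',\qquad e=\frac w{\|w\|},\qquad X_0=\ip{y_k}{e},\qquad X'=\ip{y'}{e}.
\]
Note that $e\perp u_k$ and $X_0=X'+\|w\|$. By (A2),
\[
\|y_k-y_{k+1}\|^2=\ell\ip{y_k-y_{k+1}}{v_k}\le2\epsilon\ell Q,
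\]
and by (A1), $Q^2\le\epsilon\ell Q$. Therefore
\[
\|w\|^2=O(\epsilon\ell Q),\qquad X'\|w\|=\ell\ip{y_{k+1}}{v_k}-\sigma_{k+1}^2-3\zeta^2=(1+O(\epsilon))\ell Q .
\]
In particular $X'>0$. With $\lambda=\|w\|/X'$ and $\theta=\arctan(\zeta/X')$ we obtain
\begin{equation}\label{angle}
\lambda=O(\epsilon),\qquad\frac{\tan^2\theta}{\lambda}=(1+O(\epsilon))\frac{\zeta^2}{\ell Q}=O(\epsilon).
\end{equation}
Define
\[
g_k^\pm=\sin\theta\,e\pm\cos\theta\,u_k .
\]

Starting from $p_k$, subtract in turn the projections onto $g_k^+,g_k^-,g_k^+,\ldots$. Only the coordinates along $e$ and $u_k$ change. They start at $(X_0,\sigma_k)$, and after $i\ge1$ steps they are
\[
(X_i,\ (-1)^iX_i\tan\theta),\qquad X_1=X_0\cos^2\theta-\sigma_k\sin\theta\cos\theta,\qquad X_i=X_1(\cos2\theta)^{i-1}.
\]
By \eqref{angle},
\[
X_1/X'=(1+\lambda)\cos^2\theta-(\sigma_k/\zeta)\sin^2\theta=1+(1+O(\epsilon))\lambda .
\]
The real number $\nu$ for which $X_1(\cos2\theta)^{\nu-1}=X'$ is thus a continuous function of $\zeta$, and
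\[
\nu(\zeta)=1+\frac{\log(X_1/X')}{-\log\cos2\theta}=(1+O(\epsilon))\frac{\ell Q}{2\zeta^2}.
\]
Since $\ell/Q\ge1/\epsilon$, there is an absolute constant $C_1$ such that the values of $\nu$ at $(1\pm C_1\epsilon)Q$ differ by at least $2$. By the intermediate value theorem we can fix
\[
\zeta=(1+O(\epsilon))Q
\]
so that $\nu$ is an even integer. This choice affects no other stage, and $\nu\ge c\ell/Q$.

After $\nu$ steps the residual is exactly $y'+\zeta u_k=p_{k+1}+2\zeta h_k$. Since $p_{k+1}\perp h_k$, one more step, with $h_k$, leaves the residual $p_{k+1}$. These $\nu+1$ steps form stage $k$.

We have $\ell\sin\theta/\|w\|=\ell\zeta\cos\theta/(X'\|w\|)=1+O(\epsilon)$ and $1-\cos\theta=O(Q/\ell)$. Consequently
\begin{equation}\label{atom}
g_k^\pm=(1+O(\epsilon_k))v_k\pm u_k+\eta_k^\pm,\qquad\eta_k^\pm\in U\oplus\R z,\qquad\|\eta_k^\pm\|=O(Q_k/\ell_k)=O(\epsilon_k),
\end{equation}
which proves \eqref{close}.

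\subsection{Estimates for the Inner Products}

Let $r$ be the residual after $i$ steps of stage $k$, where $0\le i\le\nu$. Since $X_0\ge X_i\ge X'$, it has the form
\begin{equation}\label{resid}
r=y+\xi u_k+s\sigma_{k+1}u_{k+1}+s\sqrt3\zeta z,\qquad y=(1-s)y_k+sy_{k+1},\qquad 0\le s\le1 .
\end{equation}
For $i=0$ we have $s=0$ and $\xi=\sigma_k$. For $i\ge1$ we have $|\xi|=X_i\tan\theta\le(1+\lambda)\zeta$. The inner product $q$ of $r$ with the intended next element is
\begin{equation}\label{level}
q=\begin{cases}
X_0\sin\theta+\sigma_k\cos\theta=(2-\sqrt M\epsilon+O(\epsilon))Q,&i=0,\\
2X_i\sin\theta\ge2\zeta\cos\theta/\cos2\theta>2\zeta,&0<i<\nu,\\
2\zeta,&i=\nu .
\end{cases}
\end{equation}
In particular $q\ge7Q/4$. We must show that $|\ip rd|<q$ for all $d\in\D$ other than the intended element and its negative. By (A1) and (A4),
\begin{equation}\label{clock}
|\ip r{u_l}|\le\begin{cases}
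(1+O(\epsilon))Q,&u_l=u_k,\\
s(1-\sqrt M\epsilon/2+O(\epsilon))Q,&u_l=u_{k+1},\\
O(\epsilon)Q,&\text{otherwise}.
\end{cases}
\end{equation}

\emph{The elements $u_l$ and $f^\pm$.} The former are covered by \eqref{clock}. By (A5) and \eqref{clock}, $|\ip rf|\le3BQ$, so $|\ip r{f^\pm}|\le3Q/4$.

\emph{The elements $g_k^\pm$.} For $i=0$ we have $|\ip r{g_k^-}|=|X_0\sin\theta-\sigma_k\cos\theta|<q$. For $i\ge1$ the element just used is orthogonal to $r$. For $i=\nu$ we also have $\ip r{g_k^+}=2\zeta\cos\theta<q$.

\emph{The elements $g_l^\pm$ with $l\ne k$.} By \eqref{atom}, \eqref{resid} and (A3),
\[
|\ip r{g_l^\pm}|\le|\ip y{v_l}|+|\ip r{u_l}|+O(\epsilon_l)Q .
\]
If $u_l\notin\{u_k,u_{k+1}\}$, this is at most $(2-(M-O(1))\max(\epsilon_k,\epsilon_l))Q<q$. If $u_l\in\{u_k,u_{k+1}\}$ and $l\ne k+1$, it is at most $(3/2+O(1/M))Q<q$ by (A4). If $l=k+1$, we use (A3) at $y_k$ and (A2), with index $k+1$, at $y_{k+1}$. This gives the bound
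\[
\big(2-(1-s)M\epsilon-s\sqrt M\epsilon/2+O(\epsilon)\big)Q .
\]
For $i=0$ this is less than $q$ because $s=0$. For $i\ge1$ it is less than $2\zeta\le q$.

\emph{The elements $h_l$.} We have $|\ip r{h_l}|\le(|\ip r{u_l}|+3s\zeta)/2$. For $i=0$ this is at most $Q/2$. If $i\ge1$ and $u_l\ne u_k$, then $|\ip r{u_l}|<\zeta$ by \eqref{clock}, so $|\ip r{h_l}|<2\zeta\le q$. The remaining case is $h_l=h_k$ and $0<i<\nu$. Then $\zeta\le X_i\tan\theta\cos2\theta$, and hence
\[
|\ip r{h_k}|\le X_i\tan\theta\,\frac{1+3\cos2\theta}2<2X_i\sin\theta=q,
\]
because $1+3\cos2\theta-4\cos\theta=2(3\cos\theta+1)(\cos\theta-1)<0$.

The intended element is therefore the unique maximizer at every step. Together with \eqref{resid}, this proves Proposition \ref{prop1}.\qed

\section{Proof of Proposition \ref{prop2}}\label{sec4}

We begin with some identities that are also used in Section \ref{sec5}. Put
\[
\beta=\frac12-\alpha_*=\frac1{2+\gamma},\qquad T=\log(1+\gamma)=\log\frac{1-\beta}\beta,\qquad\Lambda=e^{\beta T}.
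\]
Equation \eqref{gamma} says that
\begin{equation}\label{Lambda}
\Lambda=1+\frac1{\gamma(2+\gamma)}=\frac{(1-\beta)^2}{1-2\beta}.
\end{equation}
It follows that $\log(1+\gamma)=(2+\gamma)\log\Lambda<1/\gamma$. Hence
\begin{equation}\label{numbers}
1<\gamma<\tfrac54,\qquad\tfrac16<\alpha_*<\tfrac15,\qquad\beta>\tfrac14,\qquad\Lambda<\tfrac43,\qquad T<\tfrac56 .
\end{equation}

\subsection{A Positive Definite Function}

Let $R_0=1/(2\alpha_*)\in(2,3)$ and $A=R_0+1/\beta=\Lambda/(\beta(1-\beta))$. Define
\[
R(h)=\begin{cases}Ae^{\alpha_*|h|}-\beta^{-1}e^{|h|/2},&|h|\le T,\\ \beta^{-1}e^{-|h|/2},&|h|>T,\end{cases}
\]
and put $\psi(h)=e^{h/2}R(h)$ and $\chi(h)=e^{h/2}(\alpha_*R(h)+R'(h))$.

\begin{lemma}\label{kernel}
The function $R$ is positive definite, and $\psi(0)=R(0)=R_0$. For $h<0$ we have $0<\chi\le1$ and $0<\psi\le R_0$. For $h>0$ we have $-1\le\chi\le0$ and $R_0\le\psi\le4$. Both functions are Lipschitz on each half-line, and $\chi(0-)=1$, $\chi(0+)=0$.
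\end{lemma}

\begin{proof}
On $(0,T)$ we have $\psi'(h)=\beta^{-1}e^h(e^{\beta(T-h)}-1)\ge0$, and \eqref{Lambda} gives $\psi(T)=1/\beta$. Since $\psi=1/\beta$ beyond $T$ and $\psi'(T-)=0$, the function $R$ is positive and is $C^1$ away from the origin. Direct differentiation gives
\[
\chi(h)=\begin{cases}e^{T+h},&h\le-T,\\1,&-T\le h<0,\\e^T(e^{(1-\beta)h}-e^h),&0<h\le T,\\-1,&h\ge T.\end{cases}
\]
The third expression decreases from $0$ to $-1$. In particular $R'<0$ on $(0,\infty)$, so $R\le R_0$. The assertions about $\psi$ and $\chi$ follow.

Since $R'(0+)=-1/2$ and $(1/4-\alpha_*^2)A=\Lambda$, the distribution $R/4-R''$ is the sum of a unit point mass at $0$ and the function $\Lambda e^{\alpha_*|h|}\mathbf 1_{|h|<T}$. Thus
\[
(\tfrac14+\omega^2)\widehat R(\omega)=1+2\Lambda\int_0^Te^{\alpha_*h}\cos(\omega h)\,dh .
\]
Write $e^{\alpha_*h}=1+(e^{\alpha_*h}-1)$. Using $(\sin x)/x\ge-1/\pi$, the convexity of the exponential, and \eqref{numbers}, we find that the right side is at least
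\[
1-2\Lambda T\Big(\frac1\pi+\frac{e^{\alpha_*T}-1}2\Big)>1-\frac{20}9\Big(\frac13+\frac1{10}\Big)=\frac1{27}.
\]
So $\widehat R$ is positive and integrable, and $R$ is positive definite by Fourier inversion.
\end{proof}

\subsection{Inner Product Formulas}

Let $K\ge1$ and $\delta_0=1/(100K)$. The constants below are independent of $K$, $\delta$ and $t$, and $K$ is chosen at the end. Set $\tau_0=0$ and
\[
\delta_j=\max(\delta,\delta_0e^{-\tau_j/3}),\qquad\tau_{j+1}=\tau_j+\delta_j .
\]
Then
\begin{equation}\label{mesh}
e^{-\delta_j/3}\le\delta_{j+1}/\delta_j\le1,\qquad te^{\tau_j}\delta_j^3\ge1 .
\end{equation}
Let $G$ be the continuous function with $G(0)=0$ and slope $K\delta_j$ on $[\tau_j,\tau_{j+1}]$. Its slope at $\tau$ is at most $K\delta+2K\delta_0e^{-\tau/3}$, so $G(\tau)\le K\delta\tau+1$. Put $\rho(\tau)=e^{-\alpha_*\tau-2G(\tau)}$ and
\[
\Phi(\tau,\sigma)=\rho(\tau)\rho(\sigma)R(\tau-\sigma)e^{-|G(\tau)-G(\sigma)|}.
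\]
The kernel $e^{-|x-x'|}$ is positive semidefinite. By Lemma \ref{kernel} and the Schur product theorem, so is $\Phi$. There are therefore vectors $x_j$ in a separable Hilbert space $H_0$ with $\ip{x_i}{x_j}=\Phi(\tau_i,\tau_j)$. Define
\begin{gather*}
L_j=t^{1/2}\int_{\tau_j}^{\tau_{j+1}}\rho(\sigma)e^{\sigma/2}\,d\sigma,\qquad\bar v_j=\frac{x_j-x_{j+1}}{L_j},\\
\bar q_j=t^{-1/2}\rho(\tau_j)e^{-\tau_j/2},\qquad\bar Q_j=\tfrac12(1+4R_0K\delta_j)\bar q_j .
\end{gather*}
The sequences $\bar q_j$ and $\bar Q_j$ are decreasing. Each of $\delta_j,L_j,\bar q_j,\bar Q_j$ changes by a factor $1+O(\delta_j)$ when $j$ increases by one.

With $h=\tau-\sigma$ we have $-\partial_\sigma\Phi(\tau,\sigma)=\rho(\tau)\rho(\sigma)e^{-h/2}\Omega(\tau,\sigma)$, where
\begin{equation}\label{Omega}
\Omega(\tau,\sigma)=e^{-|G(\tau)-G(\sigma)|}\big[\chi(h)+(2-\sgn h)G'(\sigma)\psi(h)\big].
\end{equation}
Hence $\ip{x_i}{\bar v_j}/\bar q_i$ is a weighted average of $\Omega(\tau_i,\sigma)$ over $\sigma\in(\tau_j,\tau_{j+1})$. By Lemma \ref{kernel}, on this interval $|\Omega|\le1+3R_0K\delta_i$ if $i\le j$, and $|\Omega|\le1-R_0K\delta_j$ if $i>j$. Since $2<R_0<3$ and $K\delta_i\le1/100$, both cases give
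\begin{equation}\label{far}
|\ip{x_i}{\bar v_j}|\le2\big(1-K\max(\delta_i,\delta_j)\big)\bar Q_i .
\end{equation}
For $i\in\{j,j+1,j+2\}$ and $j'\in\{j,j+1\}$, the Lipschitz property in Lemma \ref{kernel} gives the more precise formula
\begin{equation}\label{near}
\frac{\ip{x_i}{\bar v_{j'}}}{\bar q_j}=O(\delta_j)+\begin{cases}1+3R_0K\delta_j,&i\le j',\\R_0K\delta_j,&i>j'.\end{cases}
\end{equation}

\subsection{The Path}

The polygon through the $x_j$ does not satisfy (A2), because of the jump in \eqref{near}. We therefore round its corners. For $0\le\theta\le\pi/2$ let
\[
Y_j(\theta)=\frac{1-\sin\theta}2\,x_j+\frac{\sin\theta+\cos\theta}2\,x_{j+1}+\frac{1-\cos\theta}2\,x_{j+2}.
\]
This is a convex combination, and $Y_j(\pi/2)=Y_{j+1}(0)$. Divide $[0,\pi/2]$ into $\lceil1/\delta_j\rceil$ equal intervals and replace the arc $Y_j$ by the corresponding chords. Let $y_0,y_1,\ldots$ be the vertices of the resulting path, and let $I_j$ index the chords of $Y_j$. Then $|I_j|\le2/\delta$.

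If the chord $k\in I_j$ corresponds to the interval $[\varphi-\omega,\varphi+\omega]$, then $\omega\asymp\delta_j$ and
\[
y_k-y_{k+1}=\sin\omega\,\big(L_j\cos\varphi\,\bar v_j+L_{j+1}\sin\varphi\,\bar v_{j+1}\big).
\]
With an absolute constant $C_2\ge1$ to be chosen, set
\[
\ell_k=\sin\omega\,(L_j\cos\varphi+L_{j+1}\sin\varphi),\qquad Q_k=\bar Q_j,\qquad\epsilon_k=C_2\delta_j .
\]
Then $v_k$ is a convex combination of $\bar v_j$ and $\bar v_{j+1}$, and
\begin{equation}\label{steps}
\ell_k/Q_k\asymp\delta_j^2te^{\tau_j}.
\end{equation}

For the vectors $u_k$ we use DeVore's polynomial construction \cite{DeV}. Choose a prime $p\in[3/\delta,6/\delta]$. To each polynomial of degree at most $3$ over $\mathbb F_p$ associate the normalized indicator function of its graph. This gives $p^4$ unit vectors in $\R^{p^2}$, and distinct ones have inner product in $[0,3/p]\subset[0,\delta]$. Let $U$ be the orthogonal sum of two copies of $\R^{p^2}$. Let $u_k$ run through the resulting $2p^4$ vectors with period $2p^4$, alternating between the two copies.

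\subsection{Verification of the Conditions}

By \eqref{near}, with $D_j=(1+2R_0K\delta_j)\bar q_j/2$,
\[
\ip{Y_j(\theta)}{\bar v_j}=\bar Q_j-D_j\sin\theta+O(\delta_j\bar q_j),\qquad
\ip{Y_j(\theta)}{\bar v_{j+1}}=\bar Q_j+D_j\cos\theta+O(\delta_j\bar q_j).
\]
Since $L_{j+1}/L_j=1+O(\delta_j)$, it follows that for $k\in I_j$,
\[
\ip{Y_j(\theta)}{v_k}=\bar Q_j+D_j\frac{\sin(\varphi-\theta)}{\cos\varphi+\sin\varphi}+O(\delta_j\bar q_j).
\]
At both endpoints of the chord this is $(1+O(\delta_j))Q_k$. Thus (A2) holds if $C_2$ is large enough. By \eqref{mesh} and \eqref{steps}, so does (A1), apart from the condition $\epsilon_k\le1/M$. We fix such a $C_2$, which does not depend on $K$, and take $K=MC_2$. Then $\epsilon_k\le C_2\delta_0<1/M$ as well.

Now let $k\in I_i$, $l\in I_j$ and $y\in[y_k,y_{k+1}]$. The number $\ip y{v_l}$ is a convex combination of the numbers $\ip{x_{i'}}{\bar v_{j'}}$ with $i\le i'\le i+2$ and $j\le j'\le j+1$. We have $\bar Q_{i'}\le Q_k$, $\delta_{i'}\ge\delta_i/2$ and $\delta_{j'}\ge\delta_j/2$. Therefore \eqref{far} gives $|\ip y{v_l}|\le(2-K\max(\delta_i,\delta_j))Q_k$, which is (A3).

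The first part of (A4) holds because $\delta\le\epsilon_k$. In the situation of the second part, $|k-l|\ge2p^4-1\ge160\delta^{-4}$, and so $|i-j|\ge80\delta^{-3}-1$. The function $G$ increases by at least $\delta^2$ on each mesh interval. Hence \eqref{Omega} gives $|\ip y{v_l}|\le2e^{-70}\bar q_i\le Q_k/2$.

Since $y_0=(x_0+x_1)/2$ and $0<R(h)\le4e^{-|h|/2}$, we have $|\ip{x_i}{y_0}|\le C\sqrt t\,\bar q_i$. Also $Q_0\le1$. This gives (A5) with $B=C\sqrt t$.

Summing \eqref{steps} over $I_j$ gives \eqref{time}. All inner products among $x_j,x_{j+1},x_{j+2}$ are comparable to $\rho(\tau_j)^2$, and $\rho(\tau_j)\ge e^{-2}e^{-(\alpha_*+2K\delta)\tau_j}$. This gives the lower bound on $\|y\|$ in \eqref{size}. Finally, $\|\bar v_j\|\le C\rho(\tau_j)/L_j\le C\delta^{-1}e^{-\tau_j/2}$, which together with \eqref{steps} gives the last bound in \eqref{size}. Proposition \ref{prop2} is proved.\qed

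\section{Proof of the Upper Bounds}\label{sec5}

In this section $\D$ is compact and $f\in B_1(\D)$. This loses nothing in Theorem \ref{thm3}, since we may pass to the closure of a dictionary in $\R^m$ and continue a given run there. Write
\[
q_n=\ip{r_{n-1}}{d_n}\in[0,1],\qquad a_n=\|r_n\|^2=a_{n-1}-q_n^2,\qquad b_n=1+\sum_{k=1}^nq_k .
\]
Since $r_i\in b_iB_1(\D)$, we have
\begin{equation}\label{dual}
|\ip{r_j}{r_i}|\le q_{j+1}b_i .
\end{equation}
In particular $x_n=a_n/b_n^2$ satisfies $x_{n+1}\le x_n(1-x_n)$, so $x_n\le1/(n+1)$, as in \cite{DT}. Using also $\sum q_k^2\le1$, we obtain
\begin{equation}\label{basic}
\sqrt n\,\|r_n\|\le b_n\le1+\sqrt n .
\end{equation}

\subsection{Small Dimension}

In view of \eqref{basic}, the next lemma gives the upper bound in \eqref{small}.

\begin{lemma}
If $H=\R^m$ and $r_n\ne0$, then $b_n\le7^m$.
\end{lemma}

\begin{proof}
Let $n_0=0$. Given $n_i$, put $\lambda_i=\|r_{n_i}\|/b_{n_i}$, and let $n_{i+1}$ be the first $k\in(n_i,n]$ with $q_{k+1}\le\lambda_i\|r_k\|/3$. Stop when there is no such $k$. Let $n_0,\ldots,n_{N-1}$ be the indices obtained, and set $n_N=n$.

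For $n_i\le k<n_{i+1}$ we have $q_{k+1}\ge\lambda_i\|r_k\|/3$; for $k=n_i$ this follows from \eqref{dual}. Thus
\[
\|r_k\|-\|r_{k+1}\|\ge\frac{q_{k+1}^2}{2\|r_k\|}\ge\frac{\lambda_iq_{k+1}}6 .
\]
Summing gives $b_{n_{i+1}}\le7b_{n_i}$, so $b_n\le7^N$.

By \eqref{dual}, $\lambda_{i+1}\le\lambda_i/3$ for $i+1<N$. Hence for $i<j<N$,
\[
\frac{|\ip{r_{n_j}}{r_{n_i}}|}{\|r_{n_j}\|\,\|r_{n_i}\|}\le\frac{\lambda_{j-1}}{3\lambda_i}\le3^{i-j}.
\]
The Gram matrix of these $N$ normalized residuals is strictly diagonally dominant. They are therefore linearly independent, and $N\le m$.
\end{proof}

\subsection{Sil'nichenko's Bound with a Remainder}

For $b\in[b_i,b_{i+1})$ put $q(b)=q_{i+1}$ and $a(b)=a_i-q_{i+1}(b-b_i)$. If $b_\infty=\lim b_i$ is finite, then $a_i\to0$ by \eqref{basic}, and we put $a(b)=q(b)=0$ for $b\ge b_\infty$. Then $a$ is Lipschitz on $[1,\infty)$ and $a'=-q$ almost everywhere. Define
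\[
\Delta(b)=(\Lambda-1)bq(b)+bq(\Lambda b)-a(b).
\]

\begin{lemma}\label{defect}
We have $\Delta\ge0$. If $b\in[b_i,b_{i+1})$ and $\Lambda b\in[b_j,b_{j+1})$, then
\begin{equation}\label{defecteq}
\Delta(b)\ge\sum_{k=i+1}^jq_k\big(q_{i+1}-\ip{r_i}{d_k}\big)+\sum_{k=1}^iq_k\big(q_{j+1}+\ip{r_j}{d_k}\big),
\end{equation}
and every term on the right is non-negative.
\end{lemma}

\begin{proof}
The terms are non-negative by the greedy choice. Denote their sum by $\Sigma$. Since $\ip{r_j}f\le q_{j+1}$,
\[
a_i=\sum_{k=i+1}^jq_k\ip{r_i}{d_k}+\ip{r_j}f-\sum_{k=1}^iq_k\ip{r_j}{d_k}\le q_{i+1}(b_j-b_i)+q_{j+1}b_i-\Sigma .
\]
Subtract $q_{i+1}(b-b_i)$ and use $b_j\le\Lambda b$ and $b_i\le b$ to obtain \eqref{defecteq}.

If $b\in[b_i,b_{i+1})$ and $\Lambda b\ge b_\infty$, then $r_i=\sum_{k>i}q_kd_k$. Hence $a(b)\le q(b)(b_\infty-b)$, and again $\Delta(b)\ge0$. For $b\ge b_\infty$ we have $\Delta(b)=0$.
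\end{proof}

Fix $n\ge1$ with $r_n\ne0$. Put $L=\log\Lambda$, $S=\log b_n$ and $\phi(s)=e^{\gamma s}a(e^s)$. For $0\le s\le S$ and $b=e^s$, let
\[
\Xi(s)=\Big|\gamma-\frac{bq(b)}{a(b)}\Big|+\frac{\Delta(b)}{a(b)},\qquad Z=1+\int_0^S\Xi(s)\,ds .
\]
The first term of $\Xi$ equals $|\phi'|/\phi$ almost everywhere.

\begin{lemma}\label{remainder}
We have $\|r_n\|\le Ce^{-cZ}n^{-\alpha_*}$.
\end{lemma}

\begin{proof}
From $\Lambda^{2+\gamma}=1+\gamma$, \eqref{Lambda} and \eqref{numbers} we get
\[
\gamma(\Lambda-1+\Lambda^{-\gamma-1})=1,\qquad\mu:=\Lambda^{\gamma+1}(\Lambda-1)=\frac1{1+\gamma}\in\Big(\frac49,\frac12\Big),\qquad\gamma L<\frac13 .
\]
Let $F(s)=\Lambda^{\gamma+1}e^{\gamma s}\Delta(e^s)\ge0$. Substituting $e^{(\gamma+1)s}q(e^s)=\gamma\phi(s)-\phi'(s)$ gives, for almost every $s\ge0$,
\begin{equation}\label{delay}
F(s)=\gamma(\phi(s+L)-\phi(s))-\phi'(s+L)-\mu\phi'(s).
\end{equation}
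That is, $F=-V'$, where $V(s)=\phi(s+L)+\mu\phi(s)-\gamma\int_s^{s+L}\phi$. Since $a$ is non-increasing, $\phi(s+u)\le e^{\gamma u}\phi(s)$ for $u\ge0$. As $e^{1/3}-1<4/9$, it follows that $0\le V\le2\phi$. Hence $\int_s^\infty F\le2\phi(s)$.

Equation \eqref{delay} also gives
\[
|\phi'(u+L)|\le\mu|\phi'(u)|+\gamma\int_u^{u+L}|\phi'|+F(u).
\]
Integrating over $u\in[s,s']$ and using $\mu+\gamma L<5/6$, we obtain
\[
\frac16\int_s^{s'+L}|\phi'|\le\int_s^{s+L}|\phi'|+2\phi(s)\le C\phi(s).
\]
The last step holds because $\phi\ge0$ and $\phi'\le\gamma\phi\le C\phi(s)$ on $[s,s+L]$. Combining these estimates,
\[
Y(s):=\phi(S)+\int_s^S\phi\,\Xi\le C\phi(s)\qquad(0\le s\le S).
\]
Therefore $\Xi=-Y'/\phi\le-CY'/Y$. Since $Y(0)\le C$, integration gives $a_nb_n^\gamma=\phi(S)\le Ce^{-cZ}$. By \eqref{basic}, $\|r_n\|^{2+\gamma}n^{\gamma/2}\le a_nb_n^\gamma$, and the lemma follows.
\end{proof}

It remains to bound $Z$ from below. Since $\alpha_*<1/5$, the bounds in Theorem \ref{thm2} and \eqref{large} hold, with small enough gains in the exponent, whenever $\|r_n\|<n^{-1/4}$. Bounded values of $n$ are absorbed in the constants. By \eqref{basic} we may therefore assume from now on that $n$ is large and
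\begin{equation}\label{slow}
\|r_n\|\ge n^{-1/4},\qquad S\ge\tfrac14\log n .
\end{equation}

\subsection{Estimates in Terms of the Widths}

When $Z$ is small, the run has many weakly correlated increments, and these cannot all be close to a small subspace.

\begin{lemma}\label{rank}
Assume \eqref{slow}, with $n$ larger than an absolute constant. If $w_m(\D)<1/n$, then $Z\ge c\min(S,S^2/m)$.
\end{lemma}

\begin{proof}
Let $\vartheta\in(0,L/2)$ be a small absolute constant, chosen below. We may assume that $Z<\vartheta^2S/200$. Choose an integer $J$ such that $\eta=L/J$ satisfies
\[
\frac{100Z}{\vartheta S}\le\eta\le\frac{200Z}{\vartheta S}.
\]
Then $1/S\le\eta\le\vartheta$.

\emph{Choice of a grid.} Call $s\in[S/2,3S/4]$ good if $\Xi\le\vartheta\eta$ at the four points $s$, $s+\eta$, $s-L$, $s+\eta-L$, and
\[
\int_s^{s+\eta}\Xi\le\vartheta\eta,\qquad\int_{s-L}^s\Xi\le1 .
\]
By Markov's inequality, the points that are not good have measure at most $6Z/(\vartheta\eta)\le0.06S$. Consider the grid $s_i=s_0+i\eta$, $i\ge0$. By averaging over $s_0\in[S/2,S/2+\eta)$, we can arrange that the set $I$ of indices with $s_i$ good has $|I|\ge S/(8\eta)$.

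Put $B_i=e^{s_i}$, $A_i=a(B_i)$ and $p_i=q(B_i)$. Define $n_i$ by $B_i\in[b_{n_i},b_{n_i+1})$, and let
\[
z_i=r_{n_i}-r_{n_{i+1}}=\sum_{n_i<k\le n_{i+1}}q_kd_k,\qquad\ell_i=b_{n_{i+1}}-b_{n_i}.
\]
Only indices with $s_i<S$ will be used. Since $q_k\le1$ and $1/B_i\le e^{-S/2}\le\eta^2$, we have $\ell_i=(1+O(\eta))\eta B_i$. As $\Lambda B_i=B_{i+J}$, Lemma \ref{defect} at the points $B_i$ and $B_i/\Lambda$ gives
\begin{equation}\label{grid}
\sum_{i\le j<i+J}|\ip{r_{n_i}}{z_j}-p_i\ell_j|\le\Delta(B_i),\qquad
\sum_{0\le j<i-J}|\ip{r_{n_i}}{z_j}+p_i\ell_j|\le\Delta(B_i/\Lambda).
\end{equation}

\emph{Norms of the increments.} Let $i\in I$. The definition of a good point gives $a(B_i/\Lambda)\le CA_i$ and
\[
A_{i+1}=(1-\gamma\eta+O(\vartheta\eta))A_i,\qquad p_i=(\gamma+O(\vartheta\eta))\frac{A_i}{B_i},\qquad|p_i-p_{i+1}|=O(\eta)\frac{A_i}{B_i}.
\]
It also gives $\Delta=O(\vartheta\eta A_i)$ at $B_i$, $B_{i+1}$, $B_i/\Lambda$ and $B_{i+1}/\Lambda$. Furthermore, $0\le a_{n_j}-A_j\le p_j=O(\eta^2A_i)$ for $j=i,i+1$. Using \eqref{grid}, we see that $\ip{r_{n_i}}{z_i}$ and $a_{n_i}-a_{n_{i+1}}$ both equal $(\gamma+O(\vartheta))\eta A_i$. Hence
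\begin{equation}\label{norms}
\|z_i\|^2=2\ip{r_{n_i}}{z_i}-(a_{n_i}-a_{n_{i+1}})=(\gamma+O(\vartheta))\eta A_i\ge\eta A_i/2,
\end{equation}
where we now fix $\vartheta$ small enough for the last inequality.

\emph{Correlations of the increments.} For $i\in I$, apply \eqref{grid} with $i$ and with $i+1$, and subtract. This gives
\[
\sum_{i<j<i+J}|\ip{z_i}{z_j}|+\sum_{0\le j<i-J}|\ip{z_i}{z_j}|\le C|p_i-p_{i+1}|B_i+C\eta A_i\le C\eta A_i .
\]
If $j\in I$ occurs in one of these sums, then $A_j\ge cA_i$. For the first sum this holds because $s_j$ is good, and for the second because $a$ is non-increasing. Put $e_i=z_i/\|z_i\|$ for $i\in I$. The two sums cover, in one order or the other, all pairs except those with $|i-j|\in\{0,J\}$. There are at most $3|I|$ such ordered pairs, so \eqref{norms} gives
\[
\sum_{i,j\in I}\ip{e_i}{e_j}^2\le\sum_{i,j\in I}|\ip{e_i}{e_j}|\le C|I| .
\]

\emph{Counting dimensions.} Let $W$ be a subspace of dimension at most $m$ within distance $1/n$ of every element of $\D$, and let $P$ be the orthogonal projection onto it. By \eqref{basic}, \eqref{slow} and \eqref{norms},
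\[
\operatorname{dist}(e_i,W)\le\frac{\ell_i}{n\|z_i\|}\le\frac{Cb_n}{n\|r_n\|}\le Cn^{-1/4}\le\frac12 .
\]
We finish with the standard comparison of the trace and the Hilbert--Schmidt norm (compare \cite{Alon}):
\[
\tfrac34|I|\le\sum_{i\in I}\|Pe_i\|^2\le\|P\|_{HS}\Big\|\sum_{i\in I}e_i\otimes e_i\Big\|_{HS}\le C\sqrt{m|I|}.
\]
Thus $m\ge c|I|\ge cS/\eta\ge cS^2/Z$.
\end{proof}

Lemmas \ref{remainder} and \ref{rank} show that for all $n\ge2$,
\begin{equation}\label{widthbound}
\|r_n\|\le Cn^{-\alpha_*}\exp\Big(-c\min\Big(\log n,\frac{(\log n)^2}m\Big)\Big)\qquad\text{whenever }w_m(\D)<\frac1n .
\end{equation}
For $\D\subset\R^m$ this is the upper bound in \eqref{large}, so Theorem \ref{thm3} is proved. If $w_m(\D)\le C_\D e^{-\kappa m}$, then \eqref{widthbound} applies for large $n$ with $m=\lceil2\kappa^{-1}\log n\rceil$. This proves the second assertion of Theorem \ref{thm2}.

\subsection{General Compact Dictionaries}

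In a compact dictionary the algorithm must often return close to an element it has recently used. Each such return contributes to $\Delta$.

\begin{lemma}\label{compact}
There are $\vartheta>0$ and $s_*\ge0$, depending only on $\D$, such that $\int_s^{s+L}\Xi\ge\vartheta$ whenever $s_*\le s\le S-2L$.
\end{lemma}

\begin{proof}
Partition $\D$ into finitely many classes, say $N_0$, such that $\ip d{d'}\ge11/12$ within each class. Suppose that $\int_s^{s+L}\Xi<\vartheta$, where $\vartheta$ is small and $B=e^s$ is large in terms of $\vartheta$ and $N_0$. Put $A=a(B)$ and $p=2\gamma A/(5B)$.

On $[B,\Lambda B]$ we have $a(b)=(1+O(\vartheta))A(b/B)^{-\gamma}$. Outside a subset of measure $O(\vartheta B)$ we also have $|bq(b)/a(b)-\gamma|\le\gamma/20$. Since $\Lambda^{\gamma+1}=1+\gamma-(1+\gamma)^{-1}<2$, it follows that $p\le q(b)\le3p$ outside this subset.

Let $k_1<\cdots<k_N$ be the indices $k$ with $[b_{k-1},b_k]\subset[B,\Lambda B]$ and $p\le q_k\le3p$. These intervals cover $[B,\Lambda B]$ up to measure $O(\vartheta B)+2=O(\vartheta B)$. Hence $N\ge cB/p$, and also $N\ge cB$ because $q_k\le1$. Only $O(\vartheta B/p)=O(\vartheta N)$ of the gaps between the intervals exceed $p/4$. So at least $N/2$ indices $i<N$ satisfy
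\[
b_{k_{i+1}-1}-b_{k_i}\le p/4 .
\]
As $N\ge4N_0$, there are at least $N^2/(16N_0)$ pairs $i<j$ of such indices for which $d_{k_i}$ and $d_{k_j}$ lie in the same class. For such a pair put $l=k_{i+1}-1$. Then
\[
\ip{r_l}{d_{k_j}}\le\ip{r_{k_i}}{d_{k_j}}+\frac p4\le q_{k_i}\big(1-\ip{d_{k_i}}{d_{k_j}}\big)+\frac p4\le\frac p2,
\]
whereas $q_{l+1}\ge p$. Thus the term $k=k_j$ of the first sum in \eqref{defecteq} is at least $p^2/2$ for every $b\in[b_l,b_{l+1})$. This interval has length at least $p$. Summing over the pairs,
\[
\int_s^{s+L}\Xi\ge\frac1{\Lambda AB}\int_B^{\Lambda B}\Delta(b)\,db\ge\frac{cN^2p^3}{N_0AB}\ge\frac c{N_0}.
\]
This is a contradiction if $\vartheta$ is a small enough multiple of $1/N_0$.
\end{proof}

Under \eqref{slow}, Lemma \ref{compact} gives $Z\ge c_\D\log n-C_\D$ with $c_\D>0$. Lemma \ref{remainder} now yields the first assertion of Theorem \ref{thm2}, which completes its proof.\qed

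\end{document}
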